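# Targeted offers in direct marketing: A short proof of strong NP-hardness and non-approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talla Nobibon, Leus and Spieksma proved that their product targeting problem is strongly NP-hard, even with unit minimum quantities, and that it is NP-hard to find a feasible campaign with non-zero profit. This note derives both results from one construction. When the fixed cost of a product equals its budget and revenues are a suitable multiple of costs, the hurdle rate forces every promoted product to spend its budget exactly. One product then encodes Subset Sum, and several products encode 3-Partition. The construction works for every fixed positive rational hurdle rate, with all minimum quantities equal to one.

*Keywords:* Direct marketing; Product targeting; Computational complexity; Non-approximability

## 1. Introduction

In this note, we revisit the complexity of deciding which clients of a firm should be offered which products in a promotion campaign. Each product has a budget, a fixed cost and a minimum number of offers, and each client may be approached only a limited number of times. The campaign as a whole must also earn a prescribed return on investment, called the hurdle rate. Cohen [1] used this last requirement in a banking application.

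Talla Nobibon et al. [7] formulate the problem as an integer program and justify the use of heuristics by two hardness results. They obtain strong NP-hardness by appealing to that of the generalized assignment problem. For non-approximability, they start from the variant of Partition in which exactly $q$ out of $2q$ numbers must sum to $K$. They shift the costs and scale the revenues by $\delta=2K+1$, require at least $q$ offers, and set the hurdle rate to $((K-q)\delta-K)/(q\delta+K)$. One direction of their reduction is a computation, and the other is a contradiction obtained by comparing two ratios. These are the only proofs we know for the model itself. Delanote et al. [2] study the complexity of a larger model with bundles and multiple channels, which we do not consider.

The ideas closest to ours come from the knapsack literature. It is well known that equal lower and upper bounds on the load of a knapsack turn feasibility into Subset Sum. This is the extreme case of the minimum filling constraint studied by Xu [8], and Krumke and Thielen [6] show that generalized assignment with lower bounds on the loads is non-approximable even for one bin. The model of [7] has no explicit lower bound on spending, because its minimum quantities count offers. Della Croce et al. [3, Theorem 11] prove non-approximability of the penalized knapsack problem from Subset Sum, using a penalty one unit below the capacity so that the optimum is 0 or 1. Our fixed cost plays a role similar to their penalty. The difference is that it acts through the hurdle rate, where it supplies the missing lower bound on spending.

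This note makes three contributions:

(1) One short lemma yields both hardness results of [7]. It needs no cardinality condition, auxiliary large number or comparison of ratios.

(2) Non-approximability is obtained for every fixed rational hurdle rate $R>0$ and minimum quantity one. In [7], both parameters vary with the instance.

(3) The instances in [7] have no fixed costs, although the statements there do not require this. We recover that case too by short separate arguments.

Section 2 recalls the model and presents the construction and the main results. Section 3 treats zero fixed costs and a zero hurdle rate, and Section 4 concludes. The proofs are in the appendices. The only outside facts they use are textbook NP-completeness results from [4], stated where they are needed.

## 2. Basic formulation and main results

There are $m$ clients and $n$ products. Offering product $j$ to client $i$ costs $c_{ij}$ and has expected revenue $p_{ij}$. Client $i$ may receive at most $M_i$ offers. Product $j$ has budget $B_j$, fixed cost $f_j$ and minimum quantity $O_j\geqslant 1$, and $R$ is the hurdle rate. The variable $x_{ij}$ records whether client $i$ is offered product $j$, and $y_j$ records whether product $j$ is promoted. The *product targeting problem* of [7] reads:

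$$\text{(M1)}\quad\text{maximize}\quad \sum_{i=1}^m\sum_{j=1}^n (p_{ij}-c_{ij})x_{ij}-\sum_{j=1}^n f_jy_j \tag{1}$$

$$\text{subject to}\quad \sum_{i=1}^m\sum_{j=1}^n p_{ij}x_{ij}\geqslant(1+R)\left[\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+\sum_{j=1}^n f_jy_j\right], \tag{2}$$

$$\sum_{i=1}^m c_{ij}x_{ij}\leqslant B_j,\quad j=1,\dots,n, \tag{3}$$

$$\sum_{j=1}^n x_{ij}\leqslant M_i,\quad i=1,\dots,m, \tag{4}$$

$$O_jy_j\leqslant\sum_{i=1}^m x_{ij}\leqslant my_j,\quad j=1,\dots,n, \tag{5}$$

$$x_{ij},\,y_j\in\{0,1\},\quad i=1,\dots,m,\ j=1,\dots,n. \tag{6}$$

We call (1) the *profit*. Constraints (2)–(5) express, in order, the hurdle rate, the budgets, the limits per client and the minimum quantities.

Let $X_j=\{i: x_{ij}=1\}$. By (5), $y_j=1$ exactly when $X_j$ is non-empty. We therefore describe a solution by the sets $X_1,\dots,X_n$ alone, and write $J=\{j:X_j\neq\emptyset\}$ for the promoted products.

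**Definition 1** ([7]). A feasible solution is called *non-trivial* when its profit differs from zero.

Fix a rational $R>0$. Given positive integers $s_1,\dots,s_m$, $K$ and $n$, consider the instance with $m$ clients, $n$ identical products and

$$c_{ij}=s_i,\qquad p_{ij}=2(1+R)s_i,\qquad B_j=f_j=K,\qquad M_i=O_j=1. \tag{7}$$

Write $s(X)=\sum_{i\in X}s_i$. The next lemma describes all feasible solutions of this instance.

**Lemma 1.** *A solution of instance (7) is feasible if and only if the sets $X_j$ are pairwise disjoint and $s(X_j)=K$ for every $j\in J$. Its profit is then $2RK|J|$.*

**Proof.** Given in Appendix A. □

Asking whether all products can be promoted gives Proposition 1 of [7].

**Proposition 1.** *For every fixed rational $R>0$, problem (M1) is strongly NP-hard, even with identical products and $M_i=O_j=1$ for all $i$ and $j$.*

**Proof.** Given in Appendix B. □

Asking whether a single product can be promoted gives Proposition 2 of [7].

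**Proposition 2.** *For every fixed rational $R>0$, it is NP-hard to find a non-trivial feasible solution of (M1), or to decide whether one exists, even with $n=1$, $O_1=1$ and all $M_i=1$. Hence, unless P = NP, no polynomial-time algorithm always returns a feasible solution that earns a positive fraction of the optimal profit.*

**Proof.** Given in Appendix C. □

## 3. Extensions

Propositions 1 and 2 contain both statements of [7] in full. The proofs in [7] show in addition that hardness persists without fixed costs. This too can be proved briefly, and with a fixed hurdle rate.

**Proposition 3.** *Restrict (M1) to instances with all $f_j=0$ and all $M_i=1$.*

*(a) For every fixed rational $R\geqslant0$, the problem is strongly NP-hard, even with all $O_j=1$.*

*(b) For every fixed rational $R>0$, it is NP-hard to find a non-trivial feasible solution when $n=1$ and $O_1$ is part of the input.*

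**Proof.** Given in Appendix D. □

Part (a) uses the usual reduction from 3-Partition to the multiple knapsack problem. Part (b) keeps the starting problem of [7] and its idea of combining budget, hurdle rate and minimum quantity, but needs only one chain of linear inequalities. A similar chain appears in the classical proof that the two-constraint knapsack problem has no fully polynomial approximation scheme unless P = NP (see [5, Chapter 9]).

Proposition 2 also holds for $R=0$, by a direct translation of the argument of Della Croce et al. [3]. Take (7) with $n=1$ and $R=0$, and lower the fixed cost to $K-1$. A non-empty set $X$ within budget earns the integer $s(X)-K+1\leqslant1$, and (2) requires this profit to be non-negative. The non-trivial feasible solutions are thus again the sets with $s(X)=K$.

## 4. Summary and conclusions

We have derived the strong NP-hardness and the non-approximability of product targeting from a single family of instances. In these instances, the budgets bound spending from above and the hurdle rate bounds it from below by the same amount. Both forms of hardness therefore occur with identical products, unit minimum quantities and any fixed positive rational hurdle rate, including the rates of 5%, 10% and 15% used in the experiments of [7].

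## Appendix A. Proof of Lemma 1

Since $M_i=O_j=1$, constraint (4) says that the sets $X_j$ are pairwise disjoint, and (5) holds automatically. Constraint (2), divided by $1+R$, reads $2\sum_{j\in J}s(X_j)\geqslant\sum_{j\in J}s(X_j)+K|J|$. So (2) and (3) become

$$\sum_{j\in J}s(X_j)\geqslant K|J|\qquad\text{and}\qquad s(X_j)\leqslant K\quad(j\in J).$$

These hold together exactly when $s(X_j)=K$ for every $j\in J$. Each promoted product then has revenue $2(1+R)K$ and total cost $2K$, so it earns $2RK$. □

## Appendix B. Proof of Proposition 1

The problem 3-Partition is strongly NP-complete [4, problem SP15]:

INSTANCE: Positive integers $K$ and $s_1,\dots,s_{3n}$ with $K/4<s_i<K/2$ and $\sum_i s_i=nK$.

QUESTION: Are there $n$ pairwise disjoint sets $X_1,\dots,X_n\subseteq\{1,\dots,3n\}$ with $s(X_j)=K$ for all $j$? (Such sets necessarily form a partition.)

Build instance (7) with $m=3n$. By Lemma 1, profit at least $2RKn$ is attainable if and only if the answer is yes. The construction takes polynomial time. Since $R$ is fixed, all its numbers, including the threshold, are $O(nK)$ and have bounded denominators. Hence (M1) is strongly NP-hard. □

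## Appendix C. Proof of Proposition 2

The problem Subset Sum is NP-complete [4, problem SP13]:

INSTANCE: Positive integers $K$ and $s_1,\dots,s_m$.

QUESTION: Is there a set $X\subseteq\{1,\dots,m\}$ with $s(X)=K$?

Build instance (7) with $n=1$, which takes polynomial time. By Lemma 1, its non-trivial feasible solutions are exactly the sets $X$ with $s(X)=K$, and each earns $2RK>0$. This proves the first claim. An algorithm that guarantees a positive fraction of the optimum must return such a set whenever one exists, so it decides Subset Sum. □

## Appendix D. Proof of Proposition 3

(a) Given an instance of 3-Partition, use (7) with the given $R\geqslant0$, but set all $f_j=0$. Constraint (2) now always holds, so the feasible solutions are the families of pairwise disjoint sets with $s(X_j)\leqslant K$. The profit $(1+2R)\sum_j s(X_j)$ reaches $(1+2R)nK$ if and only if $s(X_j)=K$ for all $j$. The numbers are bounded as in Appendix B.

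(b) Partition remains NP-complete when both parts must have the same cardinality [4, problem SP12]:

INSTANCE: Positive integers $K$ and $s_1,\dots,s_{2q}$ with $\sum_i s_i=2K$.

QUESTION: Is there a set $X\subseteq\{1,\dots,2q\}$ with $|X|=q$ and $s(X)=K$?

Take $2q$ clients and one product, with $f_1=0$, all $M_i=1$ and

$$c_{i1}=Ks_i,\qquad p_{i1}=(1+R)c_{i1}+qs_i-K,\qquad B_1=K^2,\qquad O_1=q.$$

These data are computable in polynomial time, and the revenues are positive because $c_{i1}\geqslant K$. For a non-empty set $X$ of clients, constraints (5), (2) and (3) are, in that order, the three inequalities in

$$Kq\;\leqslant\;K|X|\;\leqslant\;q\,s(X)\;\leqslant\;qK.$$

Thus $X$ is feasible if and only if $|X|=q$ and $s(X)=K$. Its profit is then $RK^2>0$, so the non-trivial feasible solutions are exactly the sets sought. □
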